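\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vl}{\boldsymbol{\gamma}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bPr}{\mathsf{Pr}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\av}{av}
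\DeclareMathOperator{\Top}{top}

\begin{document}

\title{LP decoding excess over symmetric channels:\\
unbounded LLRs and the exact worst-case trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LP excess lemma turns success of the Linear Programming (LP) decoder
on noisier channels into success with a constant slack on a given channel.
Bazzi and Abou-Faycal (IEEE Commun. Lett., 2015) proved it for Binary-input
Memoryless Symmetric (BMS) channels with bounded Log-Likelihood Ratios
(LLRs), and conjectured that boundedness can be dropped. We prove the
conjecture for all BMS channels of nonzero capacity. More generally, for a
reference channel whose LLR has finite mean and a target channel whose LLR
is almost surely finite, we give a single-letter formula for the best
excess on the target that follows, for all LP-relaxations, from success on
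the reference. Below this value, the error probability grows by at most a
constant factor. Above it, there are relaxations, not necessarily given by
Tanner graphs, whose error probability tends to $0$ on the reference and,
with that excess, to $1$ on the target. As an application, we extend their
theorem on redundant checks of asymptotically strong and rigid Tanner
graphs to unbounded LLRs, provided that the decoder clips the LLRs or that
the graphs are good expanders.
\end{abstract}

\section{Introduction}

Linear Programming (LP) decoding, due to Feldman, Wainwright and
Karger~\cite{Fel03,FWK05}, replaces the codeword polytope of Maximum
Likelihood (ML) decoding with a larger and simpler polytope. Arguments that
compare two LP decoders often need some slack: the decoder should still
succeed after a constant $\xi>0$, the \emph{LP excess}, is subtracted from
every Log-Likelihood Ratio (LLR).

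Bazzi, Ghazi and Urbanke~\cite{BGU14} showed that on the Binary Symmetric
Channel (BSC), such slack follows from success at a larger crossover
probability. Their LP excess lemma was applied to spatial coupling
in~\cite{BGU14} and to redundant parity checks by Bazzi and
Audah~\cite{BA15}. The most general version we know of is that of Bazzi and
Abou-Faycal~\cite{BAF15}. It covers symmetric channels with bounded LLRs,
assumes success on all small distortions of the channel, and produces some
positive excess. They treated the Gaussian channel by a separate scaling
argument and conjectured that the lemma remains true for unbounded
LLRs~\cite[Remark~2.3]{BAF15}.

In this paper we prove this conjecture and determine how much excess can be
obtained. To a target channel $ch$ and a reference channel $ch'$ whose LLR
has finite mean, we associate a number $\Xi(ch,ch')$ computed from the two
LLR distributions. The channels need not be close or have the same output
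alphabet. For every LP-relaxation, success on $ch'$ implies success on $ch$
with any excess below $\Xi(ch,ch')$. If the LLR of $ch$ is almost surely
finite, the implication is false for every excess above $\Xi(ch,ch')$. For
small distortions of a channel with finite alphabet and bounded LLRs, we
also find the best excess under the hypothesis of~\cite{BAF15}. Optimality
always refers to the class of all LP-relaxations, which is the setting
of~\cite{BAF15}; a particular family of Tanner graphs may have a larger
excess.

Sections~\ref{sc:ch} and~\ref{sc:lp} fix the terminology.
Section~\ref{sc:main} contains the main theorem, its proof and its
consequences. In Section~\ref{sc:app} we apply it to redundant parity
checks on channels with unbounded LLRs.

\subsection{Channel model}\label{sc:ch}

A \emph{Binary-input Memoryless Symmetric (BMS) channel} is a triplet
$ch=(\Sigma,p,*)$, where $\Sigma$ is a measurable space, $*$ is a measurable
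involution of $\Sigma$, and $p$ is the output distribution on input $0$.
The output distribution on input $1$ is the image $p^*$ of $p$ under $*$.
\emph{All channels in this paper have nonzero capacity}, i.e., $p\neq p^*$.

The LLR map $L=\ln(dp/dp^*):\Sigma\to[-\infty,\infty]$ is defined through
the densities with respect to $p+p^*$, and it satisfies
$L(\omega^*)=-L(\omega)$. We view $L$ as a random variable under $p$. Then
$\E e^{-L}\le1$, so
\begin{equation}\label{eq:tail}
\bPr[L\le -t]\le e^{-t}\qquad(t\ge0).
\end{equation}
The mean $\E L\in(0,\infty]$ is the Kullback--Leibler divergence between
$p$ and $p^*$. We say that $ch$ has \emph{finite LLRs} if $L<\infty$ almost
surely. In that case $\E e^{-L}=1$, so $L$ takes both signs with positive
probability. We say that $ch$ has \emph{finite mean} if $\E L<\infty$.
Channels with bounded LLRs and the Gaussian channel have finite mean, while
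the erasure channel does not have finite LLRs.

\begin{definition}[Channel distortion~\cite{BAF15}]
An \emph{$\alpha$-distortion} of $(\Sigma,p,*)$ is a channel
$(\Sigma,p',*)$ with $\|p-p'\|_1\le\alpha$.
\end{definition}

The \emph{quantile function} of $ch$ is the nondecreasing function
$f:(0,1)\to(-\infty,\infty]$ given by
$f(u)=\inf\{t:\bPr[L\le t]\ge u\}$. Its \emph{lower tail means} are
\[
T_f(b)=\frac1b\int_0^b f(u)\,du,\qquad 0<b\le1 .
\]
The function $T_f$ is nondecreasing, $T_f(1)=\E L$, and $T_f>-\infty$
by~\eqref{eq:tail}. We use the same notation for other nondecreasing
functions.

\medskip\noindent{\bf Notations.}
We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. Vectors are in bold face, and
scalar functions and inequalities act on them coordinate-wise. The entries
of $\vU=(U_i)_i$ are independent and uniform on $(0,1)$. Thus $f(\vU)$ is
distributed as the LLR vector $\vl$ received when $\vzero$ is sent over
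$ch$, which we abbreviate as $\vl\sim ch$.

\subsection{LP decoding}\label{sc:lp}

Let $Q\subset\F_2^n$ be a linear code. Each $\vq\in Q$ defines the affine
map $R_{\vq}(\vx)=(|x_i-q_i|)_i$ of $[0,1]^n$. As
in~\cite{Fel03,BAF15}, an \emph{LP-relaxation} of $Q$ is a polytope $P$ with
$Q\subset P\subset[0,1]^n$ that is invariant under all these maps. The LP
decoder minimizes $\langle\vx,\vl\rangle$ over $P$, and $P=\conv(Q)$ gives
the ML decoder. By symmetry we may assume that $\vzero$ is sent, and we
count ties as failures. The decoder therefore succeeds exactly on the set
\[
C(P)=\{\vl\in(-\infty,\infty]^n:\ \langle\vx,\vl\rangle>0
\text{ for all nonzero }\vx\in P\},
\]
where $0\cdot\infty=0$. It is enough to test the finitely many nonzero
vertices of $P$. The set $C(P)$ is closed under positive linear combinations
and under increasing any entry. If an integrable random vector lies in
$C(P)$ almost surely, then so does its mean.

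The \emph{error probability with LP excess} $\xi\in\R$ is
\[
\err_P(ch,\xi)=\bPr_{\vl\sim ch}[\vl-\xi\vone\notin C(P)],
\]
and $\err_P(ch)=\err_P(ch,0)$. Let $\cP=\{P_n\}_n$ be a family of
LP-relaxations of an infinite family of codes $\cQ=\{Q_n\}_n$, indexed by
block length. The $\cP$-LP decoder \emph{succeeds on $ch$ with LP excess
$\xi$ with high probability} if $\err_{P_n}(ch,\xi)\to0$. When $\xi=0$ we do
not mention the excess.

\section{LP excess theorem}\label{sc:main}

The result we improve is the following.

\begin{lemma}[\cite{BAF15}]\label{lm:old}
Let $ch$ be a discrete BMS channel with bounded LLRs and let $\alpha>0$. If
the $\cP$-LP decoder succeeds with high probability on every
$\alpha$-distortion of $ch$, then for some $\xi>0$ it succeeds on $ch$ with
LP excess $\xi$ with high probability.
\end{lemma}

Since the decoder is insensitive to scaling, we compare the target LLR with
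all multiples $c$ of the reference LLR. The comparison is between lower tail
means. For unbounded LLRs, the far negative tails also impose a lower bound
on $c$.

\begin{definition}\label{df:xi}
Let $ch$ and $ch'$ be BMS channels with quantile functions $f$ and $g$, where
$ch'$ has finite mean. The \emph{tail ratio} $\kappa=\kappa(f,g)$ is $0$ if
$f$ is bounded below, and otherwise
\[
\kappa=\lim_{\rho\downarrow0}\ \sup_{0<a<b\le\rho}\
\frac{\int_a^b|f|}{\int_{\rho a}^b|g|}\ \in[0,\infty].
\]
With the convention $\sup\emptyset=-\infty$, set
\[
\psi(c)=\inf_{0<b\le1}\bigl[T_f(b)-c\,T_g(b)\bigr],
\qquad
\Xi(ch,ch')=\sup_{c>\kappa}\psi(c).
\]
\end{definition}

The limit exists because $g$ is negative near $0$ and the supremum is
monotone in $\rho$. Note that
\begin{equation}\label{eq:kappa}
\kappa\le\limsup_{u\downarrow0}|f(u)|/|g(u)|.
\end{equation}

\begin{theorem}[Exact LP excess]\label{th:main}
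Let $ch$ be a BMS channel, $ch'$ a BMS channel with finite mean, and
$\xi\in\R$.
\begin{itemize}
\item[(a)] If $\xi<\Xi(ch,ch')$, there are constants $A$ and $M$, depending
only on $ch$, $ch'$ and $\xi$, such that every LP-relaxation $P$ of every
block length satisfies
\[
\err_P(ch,\xi)\ \le\
\bPr_{\vl\sim ch}\bigl[\min\{\vl,M\}-\xi\vone\notin C(P)\bigr]
\ \le\ A\,\err_P(ch').
\]
\item[(b)] Assume that $ch$ has finite LLRs and that $\xi>\Xi(ch,ch')$. Let
$\cQ$ be any family of linear codes whose ML decoder succeeds on $ch'$ with
high probability. Then $\cQ$ has LP-relaxations $P_n$ such that
\[
\err_{P_n}(ch')\to0\qquad\text{and}\qquad\err_{P_n}(ch,\xi)\to1 .
\]
\end{itemize}
\end{theorem}

Codes as in (b) exist at every rate below the capacity of $ch'$. Part (a)
yields the conjecture of~\cite{BAF15}, using only one distortion and no
assumption on the LLRs.

\begin{corollary}[BMS LP excess lemma]\label{co:conj}
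For every BMS channel $ch$ and every $\alpha>0$, there are an
$\alpha$-distortion $ch'$ of $ch$ with finite mean and
$\Xi(ch,ch')>0$, and constants $\xi>0$ and $A$, such that
$\err_P(ch,\xi)\le A\,\err_P(ch')$ for all LP-relaxations $P$. In particular,
Lemma~\ref{lm:old} holds for all BMS channels, including those with
unbounded or infinite LLRs.
\end{corollary}

The proofs in~\cite{BGU14,BAF15} average the noisier LLR vector over the
event that it is decoded correctly. Discarding the failure event moves an
entry by as much as $\|L\|_\infty$ times the failure probability, and this
is where boundedness is used. We keep their averaging argument only for the
largest positive LLRs, where it is harmless. For the rest, we bound the
target vector from below by a positive combination of a \emph{constant
number} of dependent copies of the reference vector, and we apply the union
bound. The copies come from the uniform Hardy--Littlewood majorization
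theorem of Kalton and Sukochev~\cite{KS08}, whose ordering also underlies our
definition of $\kappa$. Comparison of lower tail means is the classical
increasing concave order~\cite{SS07}; see~\cite{MW15} for the relation
between such orders and averages of dependent copies. For the converse, we
realize each constraint in Definition~\ref{df:xi} by a polytope of
pseudocodewords, and combine these polytopes by a separation argument in the
plane.

\subsection{Achievability}

For a measurable $h:(0,1)\to(-\infty,\infty]$, let
$e_P(h)=\bPr[h(\vU)\notin C(P)]$. Clearly $e_P(h\circ\phi)=e_P(h)$ if $\phi$
preserves Lebesgue measure. By the closure properties of $C(P)$ and the
union bound,
\begin{equation}\label{eq:union}
h\ge\sum_{j=1}^J c_jh_j\ \text{ a.e., with all }c_j>0
\quad\Longrightarrow\quad e_P(h)\le\sum_{j=1}^J e_P(h_j).
\end{equation}
We need three lemmas, the first of which is deduced from the other two.

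\begin{lemma}[Comparison]\label{lm:comp}
Let $f$ be the quantile function of a BMS channel. Let $g:(0,1)\to\R$ be
nondecreasing, integrable and negative near $0$, with $\int_0^1g>0$. If
$\kappa(f,g)<1$ and $\inf_b[T_f(b)-T_g(b)]>\xi$, then there are constants
$A$ and $M$ such that $e_P(\min\{f,M\}-\xi)\le A\,e_P(g)$ for all $P$.
\end{lemma}

\begin{lemma}[Averaging, after~\cite{BGU14}]\label{lm:avg}
Let $g:(0,1)\to\R$ be integrable. Assume that on $(t,1)$ it is nonnegative
and has mean $M_0>0$. Let $g_0$ equal $g$ on $(0,t]$ and $M_0$ on $(t,1)$.
Then $e_P(g_0+\epsilon)\le(1+M_0/\epsilon)\,e_P(g)$ for all $\epsilon>0$ and
all $P$.
\end{lemma}

\begin{lemma}[Rearrangements, after~\cite{KS08}]\label{lm:ks}
Let $x,y:(0,1)\to[0,\infty)$ be nonincreasing. Assume that for some
$\rho\in(0,1)$ we have $\int_a^bx\le\int_{\rho a}^by$ whenever $0<a<b\le1$.
Then for each $\eta>0$ there are finitely many measure-preserving maps
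$\phi_1,\dots,\phi_J$ of the unit interval such that
\[
(1-\eta)\,x\le\frac1J\sum_{j=1}^Jy\circ\phi_j\qquad\text{a.e.}
\]
\end{lemma}

Lemma~\ref{lm:ks} is a form of the Kalton--Sukochev theorem. We include a
proof for completeness.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Choose $c>\kappa$ with $\psi(c)>\xi$. Then $\kappa(f,cg)=\kappa/c<1$ and
$e_P(cg)=\err_P(ch')$, so Lemma~\ref{lm:comp} applied to $f$ and $cg$ gives
the second inequality. The first holds because $\vl\ge\min\{\vl,M\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:comp}]
Fix $\epsilon>0$ with $T_f-T_g\ge\xi+3\epsilon$, and let
$f_0=f-\xi-2\epsilon$. Take $t$ so close to $1$ that $g>0$ on $(t,1)$ and
$\frac1t\int_t^1g\le\epsilon$. Let $M_0$ and $g_0$ be as in
Lemma~\ref{lm:avg}. Then $g_0$ is nondecreasing, $g_0\le M_0$, and
$T_{g_0}\le T_g+\epsilon\le T_{f_0}$. Consider the nonnegative,
nonincreasing and integrable functions
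\[
x=(M_0-f_0)^+,\qquad y=M_0-g_0 .
\]
Given $b$, let $b'$ be the length of the interval $\{u\le b:f_0(u)<M_0\}$.
Then
\begin{equation}\label{eq:maj}
\int_0^bx=\int_0^{b'}(M_0-f_0)\le\int_0^{b'}y\le\int_0^by .
\end{equation}
Fix $\eta\in(0,1)$ with $(M_0+\epsilon)/(1-\eta)^2\le M_0+2\epsilon$. We
claim that for some $\rho\in(0,1)$,
\begin{equation}\label{eq:unif}
(1-\eta)\int_a^bx\le\int_{\rho a}^by\qquad(0<a<b\le1).
\end{equation}

We first find $b_0\in(0,1)$ such that~\eqref{eq:unif} holds whenever
$b\le b_0$ and $\rho\le b_0$. If $f$ is bounded below, then $x(0+)$ is
finite, and $x(0+)\le y(0+)$ by~\eqref{eq:maj}. Hence $(1-\eta)x\le y$ on some
interval $(0,b_0]$, which is enough. If $f$ is unbounded below, fix $k$ with
$\kappa(f,g)<k<1$. Near $0$ we have $x/|f|\to1$ and $y\ge|g|$. So for $b_0$
small enough and $0<a<b\le b_0$,
\[
\int_a^bx\le\frac1k\int_a^b|f|\le\int_{b_0a}^b|g|\le\int_{b_0a}^by .
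\]
Now choose $\rho\le b_0$ with $\int_0^\rho y\le\eta\int_0^{b_0}y$. For
$b>b_0$ we get $\int_{\rho a}^by\ge(1-\eta)\int_0^by$, and~\eqref{eq:maj}
completes the proof of~\eqref{eq:unif}.

Lemma~\ref{lm:ks}, applied to $(1-\eta)x$ and $y$, gives maps $\phi_j$ with
$(1-\eta)^2x\le\frac1J\sum_jy\circ\phi_j$. Therefore, with
$M=M_0+\xi+2\epsilon$,
\[
\frac1{(1-\eta)^2J}\sum_{j=1}^J(g_0+\epsilon)\circ\phi_j
\ \le\ \frac{M_0+\epsilon}{(1-\eta)^2}-x
\ \le\ M_0+2\epsilon-x\ =\ \min\{f,M\}-\xi .
\]
By~\eqref{eq:union} and Lemma~\ref{lm:avg}, we can take
$A=J(1+M_0/\epsilon)$. None of these choices involved $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:avg}]
Let $\vV=\min\{\vU,t\}$, which determines $g_0(\vU)$ almost surely. Let
$\Phi=\bPr[g(\vU)\notin C(P)\mid\vV]$ and
$\theta=\epsilon/(M_0+\epsilon)$. Fix a value of $\vV$ with $\Phi<\theta$.
The vector
\[
\vw=\E\bigl[g(\vU)\bigm|\vV,\ g(\vU)\in C(P)\bigr]
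\]
lies in $C(P)$. If $V_i<t$, then $w_i=g(V_i)=g_0(U_i)$. If $V_i=t$, then
given $\vV$ the variable $g(U_i)$ is nonnegative with mean $M_0$, so
$w_i\le M_0/(1-\theta)=M_0+\epsilon$. Thus
$g_0(\vU)+\epsilon\vone\ge\vw$, and this vector lies in $C(P)$. By Markov's
inequality,
$e_P(g_0+\epsilon)\le\bPr[\Phi\ge\theta]\le e_P(g)/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ks}]
Put $\lambda=1/\rho$ and $y(1)=0$, and fix integers $B>2\lambda+1$, $N\ge2$
and $m\ge1$. Let $H=(B^N)!$, and write $\av(h;a,b)$ for the mean of $h$ on
$(a,b)$.

Call $(t,Rt]\subset(0,1]$ a \emph{block} if $R$ is an integer with
$B\le R\le B^N$. Divide a block into the cells $(it,(i+1)t]$, $1\le i<R$.
Set $y_i=y((i+1)t)$. Set $x_i=x(it)$ for $i\ge B$ and $x_i=0$ for $i<B$. On
the $i$-th cell we have $y\ge y_i$, and also $x\le x_i$ if $i\ge B$. Let
$1\le k\le R-B$ and $b=(B+k-1)t$. By monotonicity and the hypothesis with
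$a=2\lambda t$,
\begin{align*}
\frac1k\sum_{i=B}^{B+k-1}x_i
&\le\av(x;(B-1)t,b)\le\av(x;2\lambda t,b)
\le\frac{\av(y;2t,b)}{1-2\lambda/B},\\
\av(y;2t,b)&\le\av(y;2t,(k+2)t)\le\frac1k\sum_{i=1}^ky_i .
\end{align*}
So for every $k$, the sum of the $k$ largest entries of
$(1-2\lambda/B)(x_i)_i$ is at most the corresponding sum for $(y_i)_i$. By the
classical characterization of weak majorization~\cite{MOA11}, the first
vector is then bounded coordinate-wise by a convex combination of
permutations of the second. At most $H$ permutations occur. Round each weight
up to a multiple of $1/m$, repeat the permutations accordingly, and pad the
list to length $m+H$. Since $y\ge0$, the bound is preserved. Translating the
cells according to these permutations gives measure-preserving maps $\phi_j$
of the block with
\begin{equation}\label{eq:block}
(1-2\lambda/B)\,x\le\frac1m\sum_{j=1}^{m+H}y\circ\phi_j
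\qquad\text{on the block, except possibly on }(t,Bt].
\end{equation}

For $r=1,\dots,N$, the points $B^{-r},B^{-r-N},B^{-r-2N},\dots$ cut $(0,1]$
into blocks. Let $\phi_{r,j}$ act on each of these blocks as its $j$-th map.
A point of $(B^{-s},B^{-s+1}]$ is exceptional in~\eqref{eq:block} only for
$r\equiv s\pmod N$. Summing over $r$, we get, with $J=N(m+H)$,
\[
\frac{N-1}N\Bigl(1-\frac{2\lambda}B\Bigr)\frac m{m+H}\;x
\le\frac1J\sum_{r,j}y\circ\phi_{r,j}.
\]
It remains to take $B$ and $N$ large, and then $m$ large.
\end{proof}

\subsection{Converse}

In this subsection $ch$, $ch'$ and $\xi$ are as in Theorem~\ref{th:main}(b).
For a nonempty polytope $K\subset[0,\infty)^m$, let
$S_K(\vl)=\min_{\vz\in K}\langle\vz,\vl\rangle$. Call $(v,w)\in\R^2$
\emph{attainable} if there is a sequence of such polytopes $K_N$, of any
dimensions, such that for every $\epsilon>0$,
\[
\bPr\bigl[S_{K_N}(g(\vU))\ge v-\epsilon\bigr]\to1
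\quad\text{and}\quad
\bPr\bigl[S_{K_N}(f(\vU)-\xi\vone)\le w+\epsilon\bigr]\to1 .
\]
Scaling $K$ scales $S_K$, and $S_K$ is additive under Cartesian products.
Hence the attainable points form a convex cone.

\begin{lemma}\label{lm:tests}
The following points are attainable:
\begin{itemize}
\item[(i)] $(T_g(b),\,T_f(b)-\xi)$, for $0<b<1$;
\item[(ii)] $(-1,-k)$, for $0<k<\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We first show that some attainable point has $v>0>w$. If not, separating the
attainable cone from this open quadrant gives $c_1,c_2\ge0$, not both zero,
with $c_1v\le c_2w$ at all attainable points. Since $T_g(b)>0$ for $b$ near
$1$, the points (i) show that $c_2>0$. Let $c=c_1/c_2$. The points (i) give
$\psi(c)\ge\xi$, where $b=1$ is handled by taking a limit. The points (ii)
give $c\ge\kappa$. As $T_g\le T_g(1)<\infty$, for all $\eta>0$ we obtain
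\[
\Xi(ch,ch')\ge\psi(c+\eta)\ge\xi-\eta\,T_g(1).
\]
This contradicts $\xi>\Xi(ch,ch')$.

Take the polytopes of an attainable point with $v>0>w$. Let $N$ grow slowly
enough with $n$ that their dimension is at most $n$, and append zero
coordinates. For large $n$ this gives polytopes $K^{(n)}\subset[0,\infty)^n$
such that, with probability tending to $1$,
\begin{equation}\label{eq:sep}
S_{K^{(n)}}(\vl)>0\ \text{ for }\vl\sim ch',
\qquad
S_{K^{(n)}}(\vl-\xi\vone)<0\ \text{ for }\vl\sim ch .
\end{equation}
We attach a small copy of $K^{(n)}$ to each codeword. For $t>0$ with
$tK^{(n)}\subset[0,\frac12]^n$, let
\begin{equation}\label{eq:poly}
P_n^t=\conv\bigcup_{\vq\in Q_n}R_{\vq}\bigl(\{\vzero\}\cup tK^{(n)}\bigr).
\end{equation}
The maps $R_{\vq}$ are affine and form a group, so $P_n^t$ is an
LP-relaxation of $Q_n$. It contains $tK^{(n)}$. By~\eqref{eq:sep},
$\err_{P_n^t}(ch,\xi)\to1$ for any choice of $t=t_n$.

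Now let $\vl\in\R^n$ satisfy $S_{K^{(n)}}(\vl)>0$ and
$\langle\vq,\vl\rangle>0$ for all nonzero $\vq\in Q_n$. The set
$R_{\vq}(tK^{(n)})$ shrinks to $\vq$ as $t\to0$, so $\vl\in C(P_n^t)$ for all
small $t$. By dominated convergence, we can choose $t_n$ so that
$P_n=P_n^{t_n}$ satisfies
\[
\err_{P_n}(ch')\le\err_{\conv(Q_n)}(ch')
+\bPr_{\vl\sim ch'}[S_{K^{(n)}}(\vl)\le0]+\frac1n .
\]
The right side tends to $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tests}]
(i) Let $K=\{\vz\in[0,\frac1{bm}]^m:\sum_iz_i=1\}$ with $m\to\infty$, and
let $h$ be $g$ or $f-\xi$. The minimum defining $S_K$ puts as much weight as
possible on the smallest entries. Thus $S_K(h(\vU))=T_{\hat h}(b)$, where
$\hat h(u)=h(U_{(\lceil mu\rceil)})$ and $U_{(1)}\le\dots\le U_{(m)}$ are the
order statistics. Almost surely $U_{(\lceil mu\rceil)}\to u$ uniformly, so
$\hat h\to h$ a.e. On $(0,b]$, the functions $\hat h^+$ are eventually bounded
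by $h(\frac{1+b}2)^+$, which is finite because the LLRs are finite. By the law
of large numbers, $\int_0^1\hat h^-\to\int_0^1h^-$, so $\hat h^-\to h^-$ in
$L^1$ by Scheff\'e's lemma. Hence $T_{\hat h}(b)\to T_h(b)$ almost surely.

(ii) Here $\kappa>0$, so $f$ is unbounded below. Let $x=(f-\xi)^-$ and
$y=g^-$. Near $0$ we have $x/|f|\to1$ and $y=|g|$. For each large integer
$N$, the definition of $\kappa$ with $\rho=N^{-N}$ gives $0<a<b\le\rho$ such
that
\[
\int_a^bx\ge kZ,\qquad\text{where }Z=\int_{\rho a}^by>0 .
\]
The $N$ intervals $(s/N,s]$ with $s=aN^{-j}$, $0\le j<N$, are disjoint subsets
of $(\rho a,b]$. Fix one with
\begin{equation}\label{eq:gap}
\int_{s/N}^sy\le Z/N .
\end{equation}
Let $m=\lceil\sqrt N/s\rceil$ and
\[
K_N=\frac1{mZ}\Bigl\{\vz\in[0,1]^m:\ \sum_iz_i\le bm\Bigr\}.
\]
For a nonnegative function $h$, put
\[
W(h)=Z\max_{\vz\in K_N}\langle\vz,h(\vU)\rangle
=\int_0^\infty\min\Bigl\{b,\ \frac1m\#\{i:h(U_i)>r\}\Bigr\}\,dr .
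\]
Then $S_{K_N}(g(\vU))=-W(y)/Z$ and $S_{K_N}(f(\vU)-\xi\vone)=-W(x)/Z$.

For $h\in\{x,y\}$, let $h_s(u)=h(\max\{u,s\})$. Each level set $\{h_s>r\}$ is
an initial interval whose length $\ell$ is either $0$ or at least $s$. The
same alternative holds for $\ell'=\min\{b,\ell\}$, since $s<b$. If $F$ is the
empirical distribution function of $\vU$, then
$|\min\{b,F(\ell)\}-\ell'|\le|F(\ell')-\ell'|$. The right side has
expectation at most $\sqrt{\ell'/m}\le\ell'/\sqrt{ms}\le N^{-1/4}\ell'$.
Integrating over $r$ gives
\begin{equation}\label{eq:conc}
\E\Bigl|W(h_s)-\int_0^bh_s\Bigr|\le N^{-1/4}\int_0^bh_s .
\end{equation}

We have $W(x)\ge W(x_s)$ and $\int_0^bx_s\ge\int_a^bx\ge kZ$.
By~\eqref{eq:conc}, $W(x)/Z\ge k-\epsilon$ with probability tending to $1$.
For $y$, we have
\[
W(y)\le W(y_s)+\frac1m\sum_{i:\,U_i\le s}y(U_i),
\qquad
\int_0^by_s=s\,y(s)+\int_s^by\le\frac N{N-1}\int_{s/N}^by\le\frac{NZ}{N-1}.
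\]
The probability that some $U_i$ is at most $s/N$ is at most $ms/N\to0$.
By~\eqref{eq:gap}, the terms with $s/N<U_i\le s$ contribute at most $Z/N$ in
expectation. Markov's inequality and~\eqref{eq:conc} now show that
$W(y)/Z\le1+\epsilon$ with probability tending to $1$.
\end{proof}

\begin{remark}
The restriction $c>\kappa$ cannot be removed from Definition~\ref{df:xi}. For
$j\ge1$, let $\ell_j=2^{3^j}$ and $\epsilon_j=e^{-2\ell_j}$. Give the reference
LLR $L'$ mass $\epsilon_j$ at $-\ell_j$, and give the target LLR $L$ mass
$\sqrt{\ell_j}\,\epsilon_j$ at $-\sqrt{\ell_j}$. Symmetry determines the
positive atoms, and the remaining mass goes to $0$. Both channels have finite
mean. For $t\ge0$ we have $\E(L^--t)^+\le\E((L')^--t)^+$, which implies
$\int_0^bf^-\le\int_0^bg^-$ for all $b$. Hence
$\psi(1)\ge-\int_0^1g^+>-\infty$. However, for fixed small $\rho$ and large
$j$, the choice $b=2a=\sqrt{\ell_j}\,\epsilon_j$ gives a ratio of at least
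$\sqrt{\ell_j}/(2\ell_{j-1})\to\infty$. So $\kappa=\infty$ and
$\Xi(ch,ch')=-\infty$.
\end{remark}

\subsection{Channel distortions}

To prove the conjecture we tilt the output distribution. The idea of using a
distortion whose LLR map is proportional to the original one is taken
from~\cite{BAF15}.

\begin{proof}[Proof of Corollary~\ref{co:conj}]
Split $\Sigma$ into the $*$-invariant sets
$\Sigma_{\rm fin}=\{|L|<\infty\}$ and $\Sigma_\infty=\{|L|=\infty\}$. For
$0<\tau<\frac12$, define $p'$ by
\[
dp'=\frac{e^{-\tau L}\,dp}{\E[e^{-\tau L}\mid\Sigma_{\rm fin}]}
\ \text{ on }\Sigma_{\rm fin},
\qquad
p'=(1-\tau)p+\tau p^*\ \text{ on }\Sigma_\infty,
\]
omitting a part if it has probability zero. Each part keeps its total mass.
The LLR map $L'$ of $ch'=(\Sigma,p',*)$ equals $(1-2\tau)L$ on
$\Sigma_{\rm fin}$, and $\pm\ln\frac{1-\tau}\tau$ where $L=\pm\infty$. Since
$Le^{-\tau L}\le1/\tau$ on $\Sigma_{\rm fin}$, the channel $ch'$ has finite
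mean. Since $e^{-\tau L}\le1+e^{-L}$, dominated convergence gives
$\|p-p'\|_1\to0$ as $\tau\to0$. By Theorem~\ref{th:main}(a), it is enough to
show that $\Xi(ch,ch')>0$ for every $\tau$.

Let $g$ be the quantile function of $ch'$, let $c_0=1/(1-2\tau)$, and let
$h=c_0g$. On $\Sigma_{\rm fin}$, the law of $c_0L'$ under $p'$ is the law of $L$
under $p$ reweighted by a decreasing function, so it is stochastically smaller.
On $\Sigma_\infty$ we have $L=+\infty$ almost surely under $p$. It follows that
$h\le f$, and hence that $\kappa\le c_0$.

Let $b_1=p(L<0)$ and $b_2=p'(L'<0)$. We have $b_1<b_2$. Indeed, the
reweighting does not decrease the mass of the negative LLRs, and
$\Sigma_\infty$ adds $\tau p(\Sigma_\infty)$ to it. If $p(\Sigma_\infty)=0$,
then $L$ takes both signs and the reweighting increases this mass strictly. On
$(b_1,b_2)$ we have $h<0\le f$. Put $\Delta=\int_{b_1}^{b_2}|h|>0$. Then
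$T_h(b)\le-\Delta$ for $b\le b_2$, and $T_f(b)-T_h(b)\ge\Delta$ for
$b\ge b_2$. So for every $\eta>0$ and every $b$,
\[
T_f(b)-(1+\eta)T_h(b)\ge\min\{\eta\Delta,\ \Delta-\eta T_h(1)\}.
\]
Taking $\eta=\Delta/(\Delta+T_h(1))$ and $c=(1+\eta)c_0>\kappa$, we conclude
that $\Xi(ch,ch')\ge\Delta^2/(\Delta+T_h(1))>0$.
\end{proof}

The hypothesis of Lemma~\ref{lm:old} provides many reference channels at once.
For finite alphabets, the best excess is obtained by combining them linearly.

\begin{theorem}[Best excess in Lemma~\ref{lm:old}]\label{th:ball}
Let $ch=(\Sigma,p,*)$ have a finite alphabet and quantile function $f$, and let
$0<\alpha<\min\{2\min_\omega p(\omega),\ \frac12\|p-p^*\|_1\}$. Define
\[
\Xi_\alpha=\sup\ \inf_{0<b\le1}\Bigl[T_f(b)-\sum_{j=1}^Jc_jT_{g_j}(b)\Bigr],
\]
where the supremum is over $J\ge1$, constants $c_j>0$, and quantile functions
$g_j$ of $\alpha$-distortions of $ch$.
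\begin{itemize}
\item[(a)] If $\xi<\Xi_\alpha$, then every family $\cP$ whose decoder succeeds
with high probability on each $\alpha$-distortion of $ch$ satisfies
$\err_{P_n}(ch,\xi)\to0$.
\item[(b)] If $\xi>\Xi_\alpha$, then some such family, for codes of positive
rate, satisfies $\err_{P_n}(ch,\xi)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
By the bound on $\alpha$, each $p'$ with $\|p-p'\|_1\le\alpha$ defines a channel
with bounded LLRs and nonzero capacity. Part (a) follows from
Lemma~\ref{lm:comp} with $g=\sum_jc_jg_j$, because $\kappa(f,g)=0$ and
$e_P(g)\le\sum_je_P(g_j)$ by~\eqref{eq:union}.

For (b), extend all tail means continuously to $b=0$. In the space of
continuous functions on $[0,1]$, the functions
$T_f-\Xi_\alpha-\sum_jc_jT_{g_j}$ form a convex set that misses the open cone
of strictly positive functions. By the Hahn--Banach and Riesz theorems, some
probability measure $\pi$ on $[0,1]$ gives each of them a nonpositive integral.
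Taking $J=1$ and letting $c_1$ tend to $0$ and to $\infty$, we get
$\int T_f\,d\pi\le\Xi_\alpha$ and $\int T_g\,d\pi\ge0$ for the quantile function
$g$ of every $\alpha$-distortion. Since $T_g(1)>0$, mixing $\pi$ with a small
atom at $1$ yields
\begin{equation}\label{eq:pi}
\int T_f\,d\pi<\xi,\qquad\int T_g\,d\pi>0\ \text{ for all such }g.
\end{equation}
For $\vl\in\R^n$, the lower tail mean at $b$ of its empirical distribution has
the form $\sum_iz_i(b)\gamma_{(i)}$. Here $\gamma_{(1)}\le\dots\le\gamma_{(n)}$,
and the weights $z_1(b)\ge\dots\ge z_n(b)\ge0$ sum to $1$ and do not depend on
$\vl$. Let $K^{(n)}$ be the convex hull of the permutations of
$\int\vz(b)\,d\pi(b)$. By the rearrangement inequality, $S_{K^{(n)}}(\vl)$ is the
$\pi$-average of the empirical tail means. The law of large numbers, bounded
convergence and~\eqref{eq:pi} show that~\eqref{eq:sep} holds for every
$\alpha$-distortion $ch'$.

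By compactness, there is $\zeta<1$ with $\E e^{-L'/2}\le\zeta$ for the LLR $L'$
of every $\alpha$-distortion. Random parity-check codes of rate
$0<R<1-\log_2(1+\zeta)$ provide a family $\cQ$ with
$\sum_{\vq\in Q_n\setminus\{\vzero\}}\zeta^{\|\vq\|_1}\to0$. On each
$\alpha$-distortion,
$\bPr[\langle\vq,\vl\rangle\le1]\le e^{1/2}\zeta^{\|\vq\|_1}$, so with high
probability $\langle\vq,\vl\rangle>1$ for all nonzero $\vq\in Q_n$. Define $P_n$
by~\eqref{eq:poly} with $t=1/(2n)$. For $\vz\in K^{(n)}$ we have
\[
\langle R_{\vq}(t\vz),\vl\rangle\ge\langle\vq,\vl\rangle-\|\vl\|_\infty/(2n).
\]
Together with~\eqref{eq:sep}, this gives $\err_{P_n}(ch')\to0$ for every
$\alpha$-distortion $ch'$, and $\err_{P_n}(ch,\xi)\to1$.
\end{proof}

\subsection{Binary symmetric and Gaussian channels}

Let $ch$ be the BSC with crossover probability $0<\beta<\frac12$, and let
$\ell=\ln\frac{1-\beta}\beta$. Let $ch'$ be any channel with finite mean, and put
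$s=-T_g(\beta)$ and $D=T_g(1)$. For $c>0$ and $\xi\in\R$, the function
$b\mapsto b\,(T_f(b)-cT_g(b)-\xi)$ vanishes at $0$ and is concave on $[0,\beta]$
and on $[\beta,1]$. It is thus nonnegative iff it is nonnegative at $\beta$ and
at $1$. Hence $\psi(c)=\min\{cs-\ell,\ (1-2\beta)\ell-cD\}$. If $s>0$, this gives
\begin{equation}\label{eq:bsc}
\Xi(ch,ch')=\ell\,\frac{(1-2\beta)s-D}{s+D}.
\end{equation}
When $ch'$ is the BSC with crossover probability $\beta'\in(\beta,\frac12)$, the
value is $\ell(\beta'-\beta)/(1-\beta')$. The averaging argument
of~\cite{BGU14,BAF15} can be tuned to reach any smaller excess, and
Theorem~\ref{th:main}(b) shows that no argument valid for all relaxations can
reach a larger one.

Next let $ch$ and $ch'$ be Gaussian channels with inputs $\pm1$ and noise standard
deviations $\sigma$ and $\sigma'$. If $z$ is the standard normal quantile function,
then $f=\frac2{\sigma^2}(1+\sigma z)$, and we can write
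$cg=\frac2{\sigma^2}c'(1+\sigma'z)$. The range of $T_z$ is $(-\infty,0]$. So
$\psi(c)=\frac2{\sigma^2}(1-c')$ if $c'\ge\sigma/\sigma'$, and $\psi(c)=-\infty$
otherwise. By~\eqref{eq:kappa}, $c'>\sigma/\sigma'$ implies $c>\kappa$. Therefore
\[
\Xi(ch,ch')=\frac2{\sigma^2}\cdot\frac{\sigma'-\sigma}{\sigma'} .
\]
Up to the normalization $2/\sigma^2$ of the LLRs, this is the excess given by the
scaling argument of~\cite[Lemma~2.4]{BAF15}, which is therefore optimal.

The theorem also compares the two families. If $ch'$ is Gaussian, then
$s\to\infty$ in~\eqref{eq:bsc} as $\beta\to0$. So success on one Gaussian channel
implies, for all relaxations, success on the BSC for every small enough $\beta$.
In the other direction, if $ch$ is Gaussian and $ch'$ is a BSC, then $T_f$ is
unbounded below while $T_g$ is bounded, so $\Xi(ch,ch')=-\infty$. In particular,
some LP decoders fail on a Gaussian channel although they succeed on its
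hard-decision version. Feldman, Koetter and Vontobel~\cite{FKV05} found a related
effect for LDPC codes, where truncating Gaussian LLRs can help the LP decoder.

\section{Application to redundant parity checks}\label{sc:app}

For a Tanner graph $G$, let $P(G)$ be its fundamental polytope, i.e., the
intersection over all checks of the convex hull of the binary vectors satisfying
that check. Let $\overline G$ be the graph whose checks are all the nonzero dual
codewords. For a family $\cG=\{G_n\}_n$, write
$\overline\cG=\{\overline{G_n}\}_n$. Following~\cite{BA15}, $\cG$ is
\emph{asymptotically strong} if for each $\beta>0$ there is $\theta>0$ such that
$C(P(G_n))$ contains every vector in $\{-1,\beta\}^n$ with at most $\theta n$
negative entries. It is \emph{rigid} if the least weight of the sum of a set of
checks whose subgraph contains a cycle tends to infinity with $n$.

For such families with bounded check degree, redundant checks do not improve the
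LP threshold on the BSC~\cite{BA15} or on discrete channels with bounded
LLRs~\cite[Theorem~3.1]{BAF15}. It is pointed out in~\cite{BAF15} that an excess
lemma for unbounded LLRs would not by itself extend their proof. The clipping
allowed in Theorem~\ref{th:main}(a) gives a way around this difficulty. We write
$\vl^M$ for $\vl$ with its entries clipped to $[-M,M]$. Clipping is an odd map, so
we may still assume that $\vzero$ is sent.

\begin{theorem}\label{th:app}
Let $\cG$ be an asymptotically strong and rigid family of Tanner graphs with check
degrees at most a constant $d$, and let $ch$ be a BMS channel. Assume that the
$\overline\cG$-LP decoder succeeds with high probability on a channel $ch'$ with
finite mean and $\Xi(ch,ch')>0$.
\begin{itemize}
\item[(a)] For every large enough constant $M$, the $\cG$-LP decoder run on $\vl^M$
succeeds on $ch$ with high probability.
\item[(b)] Assume also that all variable nodes have degree $d_v$, and that every set
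$S$ of at most $\varepsilon n$ variable nodes has at least $\delta d_v|S|$ neighbors,
where $d_v\ge1$, $\varepsilon>0$ and $\delta>\frac23$ are constants. Then the $\cG$-LP
decoder succeeds on $ch$ with high probability without clipping.
\end{itemize}
\end{theorem}

By Corollary~\ref{co:conj}, a suitable $ch'$ exists whenever the $\overline\cG$-LP
decoder succeeds on all $\alpha$-distortions of $ch$ for some $\alpha>0$. Expansion
above $\frac23$ is the condition used in~\cite[Theorem~1.3]{BA15} to verify
asymptotic strength.

We use two deterministic lemmas. The first is established in the proofs of
Lemma~3.2 and Theorem~3.1 of~\cite{BAF15}, which build on~\cite{BA15}.

\begin{lemma}[\cite{BAF15}]\label{lm:det}
Let $\cG$ be asymptotically strong and rigid with bounded check degree, and let
$M,\xi>0$. For all large $n$, every $\vl\in[-M,M]^n$ with
$\vl-\xi\vone\in C(P(\overline{G_n}))$ belongs to $C(P(G_n))$.
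\end{lemma}

The second says that pseudocodewords of an expander are spread out. Its proof passes
from small sets to larger ones, as in the work of Guruswami, Lee and
Razborov~\cite{GLR10} on real expander codes.

\begin{lemma}\label{lm:spread}
Under the degree and expansion assumptions of Theorem~\ref{th:app}(b), there is a
constant $\eta\in(0,1)$ such that for all $\vx\in P(G_n)$ and all sets $S$ of
variable nodes,
\[
\sum_{i\in S}x_i\le\Bigl(\frac{|S|}{\varepsilon n}\Bigr)^{\eta}\|\vx\|_1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:app}]
Fix $\xi>0$ with $2\xi<\Xi(ch,ch')$, and let $\vl\sim ch$. By
Theorem~\ref{th:main}(a), for every large constant $M$ we have
$\vl^M-2\xi\vone\in C(P(\overline{G_n}))$ with high probability. Applying
Lemma~\ref{lm:det} to the bounded vector $\vl^M-\xi\vone$, we get
\begin{equation}\label{eq:clip}
\vl^M-\xi\vone\in C(P(G_n))\quad\text{with high probability}.
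\end{equation}
This proves (a).

For (b), let $r_i=(-\gamma_i-M)^+$, so that
$\vl\ge(\vl^M-\xi\vone)+(\xi\vone-\vr)$. Let $S_t=\{i:\gamma_i<-t\}$. By
Lemma~\ref{lm:spread}, every $\vx\in P(G_n)$ satisfies
\[
\langle\vx,\vr\rangle=\int_M^\infty\sum_{i\in S_t}x_i\,dt\le Y\|\vx\|_1,
\qquad\text{where }
Y=\int_M^\infty\Bigl(\frac{|S_t|}{\varepsilon n}\Bigr)^\eta dt .
\]
Thus $\xi\vone-\vr\in C(P(G_n))$ whenever $Y<\xi$. Jensen's inequality
and~\eqref{eq:tail} give $\E Y\le e^{-\eta M}/(\eta\varepsilon^\eta)$.
By~\eqref{eq:clip} and Markov's inequality,
\[
\limsup_{n\to\infty}\ \err_{P(G_n)}(ch)\le
\frac{e^{-\eta M}}{\xi\eta\varepsilon^\eta}.
\]
Since $\xi$ does not depend on $M$, we may let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:spread}]
Let $\Top(k)$ be the sum of the $k$ largest entries of $\vx$, with
$\Top(k)=\|\vx\|_1$ for $k\ge n$. Write $\Gamma(\cdot)$ for neighborhoods in $G_n$,
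and let $R=\max\{2,d_vd\}$. Every check $j$ satisfies
$2\max_{i\in\Gamma(j)}x_i\le\sum_{i\in\Gamma(j)}x_i$, since this convex constraint
holds for binary vectors of even weight on $\Gamma(j)$. Let $I$ index the $k$ largest
entries, where $1\le k\le\varepsilon n$. Applying expansion to the level sets of
$\vx$ within $I$, we get
\[
\delta d_v\Top(k)\le\int_0^\infty|\Gamma(\{i\in I:x_i>t\})|\,dt
\le\sum_{j\in\Gamma(I)}\max_{i\in\Gamma(j)}x_i
\le\frac12\sum_{j\in\Gamma(I)}\sum_{i\in\Gamma(j)}x_i
\le\frac{d_v}2\Top(Rk).
\]
The last step holds because at most $Rk$ variables occur in the double sum, each at
most $d_v$ times. Hence $\Top(k)\le\frac34\Top(Rk)$. Iterating until the argument
exceeds $\varepsilon n$ gives $\Top(k)\le(k/(\varepsilon n))^\eta\|\vx\|_1$, with
$\eta=\log_R\frac43$. For $k=0$ and for $k>\varepsilon n$ this bound is trivial.
\end{proof}

\end{document}
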